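# Singular Value Rates for Fixed-Depth Anderson Acceleration and Feasible Sequential Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how the contraction rate of Anderson Acceleration with a sliding window of depth $d$, AA($d$), improves with $d$. For every affine contraction with singular values $q=\sigma_1\ge\sigma_2\ge\dots$, symmetric or not, the rate is at most $(\sigma_1\cdots\sigma_{d+1})^{1/(d+1)}/(1-q)$. For every depth and all prescribed bounds on the singular values, this is the worst case up to a factor $1+O(q)$. A second bound shows that $k$ slow modes add only $O(k\log(1/(1-q))/d)$ to the squared rate $\sigma_{k+1}^2$. A third covers noncontractive maps $\Phi$ for which $\mathrm{id}-\Phi$ is strongly monotone. The rates hold locally for smooth nonlinear maps if the Anderson coefficients stay bounded or are regularized. They are applied to the inner iterations of Feasible Sequential Linear Programming (FSLP) on multiple shooting problems. If these iterations are contractive, the limiting linear program is nondegenerate, and boundedly many controls are unsaturated, then AA($d$) improves the local rate from $O(\Delta)$ to $O(\Delta/d)$, where $\Delta$ is the trust-region radius.

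## 1. Introduction

Zero-order iterations restore feasibility by re-evaluating the constraints while their Jacobian stays frozen (Bock et al., 2007). They form the inner loop of Feasible Sequential Linear Programming (FSLP), where they contract at a rate $L\Delta$ proportional to the trust-region radius (Kiessling et al., 2022a). Kiessling et al. (2022b) added Anderson Acceleration (Anderson, 1965) with a sliding window of depth $d$, written AA($d$). In their experiments, greater depth gives faster contraction, and acceleration permits longer outer steps. Their convergence estimate, however, gets worse as $d$ grows. Frey et al. (2026) apply Anderson Acceleration to other SQP-type methods.

The role of the depth is also poorly understood for general fixed point problems. Toth and Kelley (2015) prove that AA($d$) with bounded coefficients has a rate no larger than the contraction constant. Evans et al. (2020) and Pollock and Rebholz (2021) express the improvement through a gain that is known only during the run. De Sterck and He (2022) study the asymptotic rate and its dependence on the starting point. Garner et al. (2023) obtain an a priori improvement for symmetric Jacobians, and Lerman and Zhang (2026) investigate when the windowed method converges faster. Quartz et al. (2026) show that no positive Lipschitz bound ensures global convergence for $d\ge2$.

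With unlimited memory, the method is essentially GMRES on affine problems (Walker and Ni, 2011). For GMRES, bounds by products of singular values (Moret, 1997) and bounds that discount outliers (Campbell et al., 1996) are classical. They rely on minimization over a Krylov space, which AA($d$) loses once an iterate leaves the window.

This paper proves bounds of both kinds for the sliding window. To our knowledge, they are the first a priori rates for this method that decay with $d$ for general nonsymmetric Jacobians. The product bound is shown to be the worst-case rate to leading order for small contraction constants, which is the regime of FSLP. For nondegenerate bang-bang steps of FSLP, with bounded or regularized coefficients, it gives a local rate of order $\Delta/d$. The comparison of volumes with singular values is borrowed from Moret (1997) and DeVore et al. (2013). What is new is that the orthogonality relations surviving in a sliding window suffice for such an argument.

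Section 2 recalls the inner iterations of FSLP. Section 3 proves the rates for general maps, and Section 4 applies them to FSLP. Section 5 gives examples that mark the limits of the result, and Section 6 concludes.

## 2. Feasible Sequential Linear Programming

This section fixes the notation and writes the inner loop of FSLP as a fixed point iteration.

### 2.1 Notation & Problem Formulation

The Euclidean and spectral norms are denoted by $\|\cdot\|$. The singular values of a matrix $M$ are $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros. The *rate* of a sequence $w_l$ relative to $w^*$ is $\limsup_l\|w_l-w^*\|^{1/l}$.

The volume $\operatorname{vol}(v_1,\dots,v_n)$ is the square root of the Gram determinant. It equals the product of the distances of each $v_j$ from the span of its predecessors. Two standard facts will be used. First,

$$\operatorname{vol}(Mv_1,\dots,Mv_n)\le\sigma_1\cdots\sigma_n\operatorname{vol}(v_1,\dots,v_n).\tag{1}$$

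Second, if $B$ is positive definite and $\ell_1,\dots,\ell_n$ are its $n$ smallest eigenvalues, then Hadamard's inequality and eigenvalue interlacing give

$$\prod_{j=1}^n\langle v_j,Bv_j\rangle\ge\det[\langle v_i,Bv_j\rangle]_{i,j}\ge\ell_1\cdots\ell_n\operatorname{vol}(v_1,\dots,v_n)^2.\tag{2}$$

Let $h=1/N$ and $w=(x_0,\dots,x_N,u_0,\dots,u_{N-1},\theta)$. Here $x_k\in\mathbb R^{n_x}$ are states, $u_k$ are controls, and $\theta\in\mathbb R^{n_\theta}$ holds global variables such as the final time and boundary slacks. The nonlinear program is

$$\min_{w\in\mathcal W}\ c^\top w\quad\text{s.t.}\quad x_{k+1}=x_k+hf(x_k,u_k,\theta)\ \ (0\le k<N),\qquad\psi(w)\le0.\tag{3}$$

The polyhedron $\mathcal W$ contains the linear constraints, including any control bounds. The function $f$ is the increment function of the integrator and may depend on $h$. Both $f$ and $\psi$ are twice continuously differentiable.

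### 2.2 Inner Iterations

Let $g(w)$ collect $\psi(w)$ and all $f(x_k,u_k,\theta)$. At a feasible outer iterate $\hat w$, set $G=\nabla g(\hat w)$ and

$$\delta(w)=g(w)-g(\hat w)-G^\top(w-\hat w).$$

For a fixed vector $\delta$, replace $g(w)$ in (3) by $g(\hat w)+G^\top(w-\hat w)+\delta$ and add the trust region $\|w-\hat w\|_\infty\le\Delta$. Denote the solution of this linear program (LP) by $S(\delta)$. The inner iteration is

$$w_{l+1}=\Phi(w_l),\qquad\Phi(w):=S(\delta(w)),\qquad w_0=\hat w.$$

Each step costs one constraint evaluation and one LP. Every fixed point is feasible for (3).

**Assumption 1 (Nondegeneracy).** The map $\Phi$ has a fixed point $w^*$. For $\delta$ near $\delta(w^*)$, the solution $S(\delta)$ is unique and affine in $\delta$.

This holds if $w^*$ is the unique solution of its LP and the active constraints there are linearly independent.

A scalar control is *saturated* if, at $w^*$, it equals one of its bounds or lies on the boundary of the trust region. Let $X$ be the space of vectors that vanish in the saturated controls and in all other coordinates where $w^*$ lies on that boundary.

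An affine coordinate of $S$ that reaches a bound at $\delta(w^*)$ is constant nearby. Hence $\Phi$ is twice continuously differentiable near $w^*$ and maps a neighborhood of $w^*$ into $w^*+X$. The matrix relevant to FSLP is

$$M=\Phi'(w^*)|_X\colon X\to X.\tag{4}$$

The estimate $\|\Phi(w)-w^*\|\le L\Delta\|w-w^*\|$ on the trust region, proved under strong regularity by Kiessling et al. (2022a,b), implies $\|M\|\le L\Delta$.

## 3. Anderson Acceleration

In this section, $\Phi$ is an arbitrary map on a Euclidean space and $M$ is its Jacobian at a fixed point $w^*$.

> **Algorithm 1: AA($d$)**
>
> **Require:** $w_0$, depth $d\ge0$, regularization $\lambda\ge0$.
>
> For $l=0,1,2,\dots$:
>
> 1. Set $r_l=\Phi(w_l)-w_l$ and $J_l=\{\max\{0,l-d\},\dots,l\}$.
> 2. Choose weights $(\alpha_l^j)_{j\in J_l}$ with sum one that minimize $\|\sum_j\alpha^jr_j\|^2+\lambda\sum_j(\alpha^j)^2\|r_j\|^3$.
> 3. Set $p_l=\sum_j\alpha_l^jr_j$ and $w_{l+1}=\sum_j\alpha_l^j\Phi(w_j)$.

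The choice $\lambda=0$ is the standard method. In FSLP, $w_{l+1}$ is also clipped to the trust region. With $\lambda=0$, this gives the algorithm of Kiessling et al. (2022b) without its stopping tests. The case $\lambda>0$ is a weighted form of the regularization of Scieur et al. (2016).

**Definition 1 (Depth-$d$ bound).** The number $\rho_d(M)$ is the least of the following quantities that apply.

(a) If $\sigma_1<1$:

$$\Big(\sigma_{d+1}\prod_{j=1}^d\frac{\sigma_j}{1-\sigma_j}\Big)^{1/(d+1)}.$$

(b) If $\sigma_1<1$, for any $k\ge0$:

$$\Big(\sigma_{k+1}^2+\frac5{d+1}\sum_{j=1}^k\log\frac{1-\sigma_{k+1}^2}{1-\sigma_j^2}\Big)^{1/2}.$$

(c) If $\langle v,Mv\rangle\le(1-\mu)\|v\|^2$ for all $v$ and some $\mu\in(0,1]$:

$$\frac{1+\sigma_1}{\mu}\,(\sigma_1\cdots\sigma_{d+1})^{1/(d+1)}.$$

Whenever $\rho_d(M)$ is used, one of these hypotheses is assumed. In each case $I-M$ is invertible. Bound (b) with $k=0$ is the rate $\sigma_1$ of Toth and Kelley (2015).

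### 3.1 Rates for Affine Maps

The following lemma uses only relations that hold inside a window. It needs no information about the older iterates that also contribute to each $p_l$.

**Lemma 1.** *Let $p_0,\dots,p_{d+1}$ be vectors, and put $r_j=Mp_{j-1}$. If*

$$\langle p_i,r_j\rangle=\|p_i\|^2\qquad\text{for }1\le j\le i\le d+1,\tag{5}$$

*then $\|p_{d+1}\|\le\rho_d(M)^{d+1}\|p_0\|$.*

*Proof.* Put $n=d+1$ and assume $p_n\ne0$. By (5), no $r_j$ vanishes, and hence no $p_j$ does.

*Preparation for (a) and (b).* Let $\sigma_1<1$. Let $z_j$ be the point of least norm in the affine hull of $r_1,\dots,r_j$, and put $z_0=p_0$. By (5), $\langle p_j,z_j\rangle=\|p_j\|^2$, so

$$0<\|p_j\|\le\|z_j\|.\tag{6}$$

For $1\le j\le n$, define

$$y_j=\frac{z_j}{\|z_j\|},\qquad v_j=\frac{p_j}{\|p_j\|},\qquad t_j=\frac{\|z_j\|}{\|z_{j-1}\|}.$$

The function $\langle y_j,\cdot\rangle$ equals $\|z_j\|$ on the affine hull of $r_1,\dots,r_j$. Evaluating it at $r_j=Mp_{j-1}$ and using (6) gives

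$$t_j\le\|M^\top y_j\|<1.\tag{7}$$

Evaluating it at $z_i$ gives $\langle y_j,y_i\rangle=t_{i+1}\cdots t_j$ for $1\le i<j$. For $j\ge2$ it follows that

$$y_j=t_jy_{j-1}+s_j\nu_j,\qquad s_j=(1-t_j^2)^{1/2}>0,\tag{8}$$

where $\nu_j$ is a unit vector orthogonal to $y_1,\dots,y_{j-1}$. Thus $y_1,\dots,y_j$ are independent and span the same space as $r_1,\dots,r_j$. Moreover, $\operatorname{vol}(y_1,\dots,y_n)=s_2\cdots s_n$.

*Bound (a).* For $j\ge2$, put $\gamma_j=\langle y_{j-1},r_j\rangle/\|z_{j-1}\|$. By (6),

$$|\gamma_j|\le|\langle y_{j-1},Mv_{j-1}\rangle|<1.$$

The inner product of (8) with $r_j$ gives $s_j\langle\nu_j,r_j\rangle=(1-\gamma_j)\|z_j\|$. Here $\langle\nu_j,r_j\rangle$ is the distance of $r_j$ from the span of its predecessors. Since $r_1=z_1$,

$$\operatorname{vol}(r_1,\dots,r_n)\operatorname{vol}(y_1,\dots,y_n)=\prod_{j=1}^n\|z_j\|\prod_{j=2}^n(1-\gamma_j).$$

Apply (1) to the first volume and use (6). Removing a unit vector cannot decrease a volume. With $V=\operatorname{vol}(v_1,\dots,v_d)\operatorname{vol}(y_1,\dots,y_d)$, we obtain

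$$\|z_n\|\prod_{j=2}^n(1-\gamma_j)\le\sigma_1\cdots\sigma_n\,\|p_0\|\,V.\tag{9}$$

In particular, $V>0$.

Let $B_1=I-(M^\top M)^{1/2}$ and $B_2=I-(MM^\top)^{1/2}$. For unit vectors $v,y$, put $a=\langle v,B_1v\rangle$ and $b=\langle y,B_2y\rangle$. The singular value decomposition and two applications of the Cauchy–Schwarz inequality give

$$|\langle y,Mv\rangle|\le\sqrt{(1-a)(1-b)}\le1-\sqrt{ab}.$$

Both $B_1$ and $B_2$ have the eigenvalues $1-\sigma_j$. Hence (2) yields

$$\prod_{j=2}^n(1-\gamma_j)\ge\prod_{j=1}^d\sqrt{\langle v_j,B_1v_j\rangle\langle y_j,B_2y_j\rangle}\ge V\prod_{j=1}^d(1-\sigma_j).$$

Insert this into (9), cancel $V$, and use $\|p_n\|\le\|z_n\|$. This proves (a).

*Bound (b).* Put $\tau=\sigma_{k+1}$ and $\omega_j=\max\{t_j^2-\tau^2,0\}$. Let $F$ be obtained from $(I-MM^\top)/(1-\tau^2)$ by replacing every eigenvalue above one by one. Then

$$0\prec F\preceq I,\qquad\det F=\prod_{j=1}^k\frac{1-\sigma_j^2}{1-\tau^2}.$$

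Let $a_j=\langle y_j,Fy_j\rangle$. By (7), $a_j\le\min\{1,(1-t_j^2)/(1-\tau^2)\}$, that is,

$$\frac1{a_j}-1\ge\frac{\omega_j}{1-t_j^2}.\tag{10}$$

For $j\ge2$, let $\Omega_j$ be the determinant of the compression of $F$ to the plane spanned by $y_{j-1}$ and $y_j$. In the inner product defined by $F$, the squared distance of $y_j$ from the line through $y_{j-1}$ is $s_j^2\Omega_j/a_{j-1}$. Its distance from the span of all its predecessors is no larger. Together with (2) and $F\preceq I$, this gives

$$\det F\prod_{j=2}^ns_j^2\le\det[\langle y_i,Fy_j\rangle]_{i,j}\le a_1\prod_{j=2}^n\frac{s_j^2\Omega_j}{a_{j-1}}.$$

Cancel the $s_j^2$, square, and use $a_n\le1$ to get

$$(\det F)^{-2}\ge\frac1{a_1}\prod_{j=2}^n\frac{a_{j-1}a_j}{\Omega_j^2}.\tag{11}$$

Fix $j\ge2$. Let $\ell_1\le\ell_2\le1$ be the eigenvalues of the compression, and let $\zeta$ be a unit eigenvector for $\ell_2$. Every unit vector $y$ in the plane satisfies

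$$\frac{\langle y,Fy\rangle}{\Omega_j}=\frac{1-\langle y,\zeta\rangle^2}{\ell_2}+\frac{\langle y,\zeta\rangle^2}{\ell_1}\ge1+\Big(\frac1{\ell_1}-1\Big)\langle y,\zeta\rangle^2.$$

The Gram matrix of $y_{j-1},y_j$ has least eigenvalue $1-t_j$, so $\langle y_{j-1},\zeta\rangle^2+\langle y_j,\zeta\rangle^2\ge1-t_j$. Also $\ell_1\le a_j$. By (10),

$$\frac{a_{j-1}a_j}{\Omega_j^2}\ge1+\frac{\omega_j(1-t_j)}{1-t_j^2}\ge1+\frac{\omega_j}2.$$

Likewise, (10) gives $1/a_1\ge1+\omega_1/2$. Since $\log(1+\omega/2)\ge2\omega/5$ on $[0,1]$, inequality (11) implies $\sum_{j=1}^n\omega_j\le5\log(1/\det F)$. The arithmetic–geometric mean inequality now proves (b):

$$\Big(\frac{\|p_n\|}{\|p_0\|}\Big)^{2/n}\le\Big(\prod_{j=1}^nt_j^2\Big)^{1/n}\le\tau^2+\frac5n\log\frac1{\det F}.$$

*Bound (c).* By (5), $\|p_j\|\le\|r_j\|\le\sigma_1\|p_{j-1}\|$. For $j\ge2$, write $r_j=\sum_{i<j}b_ir_i+r_j^\perp$ with $r_j^\perp$ orthogonal to $r_1,\dots,r_{j-1}$, and put $b=\sum_ib_i$. Inner products with $p_j$ and $p_{j-1}$ give

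$$(1-b)\|p_j\|^2=\langle p_j,r_j^\perp\rangle,\qquad b\|p_{j-1}\|^2+\langle p_{j-1},r_j^\perp\rangle\le(1-\mu)\|p_{j-1}\|^2.$$

Eliminating $b$ yields $\mu\le\|r_j^\perp\|(\|p_j\|^{-1}+\|p_{j-1}\|^{-1})$. Hence $\|p_j\|\le(1+\sigma_1)\|r_j^\perp\|/\mu$. This also holds for $j=1$ with $r_1^\perp=r_1$. By (1),

$$\prod_{j=1}^n\|p_j\|\le\Big(\frac{1+\sigma_1}\mu\Big)^n\operatorname{vol}(r_1,\dots,r_n)\le\Big(\frac{1+\sigma_1}\mu\Big)^n\sigma_1\cdots\sigma_n\prod_{j=0}^{n-1}\|p_j\|.$$

Cancelling the common factors proves (c). ∎

**Theorem 1 (Rate of AA($d$) for affine maps).** *Let $\Phi(w)=w^*+M(w-w^*)$, where $M$ satisfies a hypothesis of Definition 1, and let $\lambda=0$. For every starting point and every choice of minimizers,*

$$\|p_{l+d+1}\|\le\rho_d(M)^{d+1}\|p_l\|\qquad\text{for all }l\ge0.\tag{12}$$

*The rate of the iterates is at most $\rho_d(M)$.*

*Proof.* Put $\bar w_l=\sum_j\alpha_l^jw_j$. Then $w_{l+1}=\Phi(\bar w_l)=\bar w_l+p_l$, so $r_{l+1}=\Phi(w_{l+1})-\Phi(\bar w_l)=Mp_l$.

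The vector $p_i$ has least norm in the affine hull of $\{r_j:j\in J_i\}$, so $\langle p_i,r_j\rangle=\|p_i\|^2$ for $j\in J_i$. For $l<i\le l+d+1$, the window $J_i$ contains $l+1,\dots,i$. Lemma 1 therefore gives (12). The rate follows from $(M-I)(w_{l+1}-w^*)=Mp_l$. ∎

**Remark 1.** By (b), the depth $d+1\ge5k\varepsilon^{-1}\log(1/(1-\sigma_1))$ gives a squared rate of at most $\sigma_{k+1}^2+\varepsilon$. The depth needed to suppress $k$ slow modes thus depends only logarithmically on how slow they are.

### 3.2 Sharpness

The geometric mean in (a) cannot be replaced by a smaller function of the singular values, apart from a factor $1+O(\sigma_1)$.

**Theorem 2 (Worst-case rate).** *Let $1>q=\bar\sigma_1\ge\dots\ge\bar\sigma_{d+1}>0$ and $\Gamma=(\bar\sigma_1\cdots\bar\sigma_{d+1})^{1/(d+1)}$. Let $\rho_{\mathrm{worst}}$ be the supremum of the rates of standard AA($d$) over all starting points and all affine maps with $\sigma_j\le\bar\sigma_j$ for $j\le d+1$. Then*

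$$\frac\Gamma{(1+q)^2}\le\rho_{\mathrm{worst}}\le\frac\Gamma{1-q}.$$

*The lower value is attained in dimension $d+1$ by a run with bounded coefficients.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, put

$$s_j=\frac{\bar\sigma_j}{(1+q)^2},\qquad a_0=1,\qquad a_j=s_1\cdots s_j,\qquad\pi=a_{d+1}.$$

Let $e_0,\dots,e_d$ be the standard basis. For $0\le j\le d$, define

$$r_j=(1-\pi)a_je_j+\pi e_0,\qquad b_j=\sum_{i=0}^j\frac{e_i}{a_i},\qquad p_j=\frac{b_j}{\|b_j\|^2}.$$

For $0\le j,l\le d$, the product $\langle b_l,r_j\rangle$ equals $1$ if $j\le l$ and $\pi$ if $j>l$. Both $r_0,\dots,r_l$ and $b_0,\dots,b_l$ are bases of the span of $e_0,\dots,e_l$. Hence $p_l$ has least norm in the affine hull of $r_0,\dots,r_l$.

Put $r_{d+1}=\pi r_0$, and define $M$ by $Mp_l=r_{l+1}$ for $0\le l\le d$. Let $W$ be the weighted shift with $We_0=0$ and $We_l=s_le_{l-1}$. The matrix with columns $a_lb_l$ is $(I-W)^{-1}$. Therefore

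$$M=R\,\operatorname{diag}(s_1,\dots,s_{d+1})\,\operatorname{diag}(\|a_lb_l\|^2)_{l=0}^d\,(I-W),$$

where $R$ has the columns $r_j/a_j$, $1\le j\le d+1$.

The matrix $R$ is a weighted permutation of norm one plus a single row with entries $\pi/a_j\le s_1^{d+1-j}$, $j\le d$. Thus $\|R\|\le1/(1-s_1)$. Moreover, $\|a_lb_l\|^2\le1/(1-s_1^2)$ and $\|I-W\|\le1+s_1$. Since $1-s_1\ge1/(1+q)$,

$$\sigma_j(M)\le\frac{s_j}{(1-s_1)^2}\le\bar\sigma_j.$$

Run AA($d$) on $\Phi(w)=Mw$ from $w_0=(M-I)^{-1}r_0$. By construction, its first residuals are $r_0,\dots,r_{d+1}$. Suppose that the current window, for some $0\le l\le d$, is

$$r_{l+1},\dots,r_d,\ \pi r_0,\dots,\pi r_l.$$

These vectors form a basis, and $\langle b_l,\cdot\rangle$ equals $\pi$ on each. Their affine hull is a hyperplane whose point of least norm is $\pi p_l$. The next residual is therefore $\pi r_{l+1}$.

By induction and scaling, $r_{l+d+1}=\pi r_l$ for all $l$. The coefficients are eventually periodic, and the rate is $\pi^{1/(d+1)}=\Gamma/(1+q)^2$. ∎

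### 3.3 Rates for Nonlinear Maps

The passage to nonlinear maps requires a perturbed form of Lemma 1.

**Lemma 2.** *For every $\beta>\rho_d(M)$ there is a constant $C$ with the following property. If $p_0,\dots,p_{d+1}$ and $r_1,\dots,r_{d+1}$ satisfy (5), and $\|r_j-Mp_{j-1}\|\le\varepsilon$ for all $j$, then*

$$\|p_{d+1}\|\le\beta^{d+1}\|p_0\|+C\varepsilon.$$

*Proof.* Otherwise there are counterexamples with $C\to\infty$. Scale them so that $\|p_{d+1}\|=1$. Then $\varepsilon\to0$ and $\|p_0\|\le\beta^{-d-1}$. All vectors stay bounded because $\|p_j\|\le\|r_j\|\le\sigma_1\|p_{j-1}\|+\varepsilon$. A subsequential limit satisfies the hypotheses of Lemma 1, which gives the contradiction $1\le(\rho_d(M)/\beta)^{d+1}$. ∎

For $\lambda=0$, we use the same condition as Toth and Kelley (2015) and Kiessling et al. (2022b). It is not needed for $\lambda>0$.

**Assumption 2 (Bounded coefficients).** There is a constant $D$ with $\sum_{j\in J_l}|\alpha_l^j|\le D$ for all $l$.

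**Theorem 3 (Local rate of AA($d$)).** *Let $\Phi$ be twice continuously differentiable near $w^*$, and let $\rho_d(M)<1$. Suppose that $\lambda>0$ or that Assumption 2 holds. There is an $\varepsilon>0$, depending on $\Phi$, $d$ and $\lambda$ or $D$, such that the iterates converge to $w^*$ with rate at most $\rho_d(M)$ whenever one window lies within distance $\varepsilon$ of $w^*$.*

*Proof.* Put $E_l=\max_{j\in J_l}\|w_j-w^*\|$. All estimates below hold for small $E_l$, with constants independent of $l$ and of the run. Write

$$\Phi(w)=w^*+M(w-w^*)+\eta(w),\qquad\eta(w)=O(\|w-w^*\|^2).$$

Since $I-M$ is invertible, $\|r_j\|$ and $\|w_j-w^*\|$ are comparable near $w^*$.

Append $d+1$ coordinates and define

$$\tilde r_j=\big(r_j,\ \sqrt\lambda\,\|r_j\|^{3/2}e_{j\bmod(d+1)}\big),\qquad\tilde p_l=\sum_{j\in J_l}\alpha_l^j\tilde r_j,\qquad\tilde M=M\oplus0.$$

Then $\rho_d(\tilde M)=\rho_d(M)$. By Step 2 of the algorithm, $\tilde p_l$ has least norm in the affine hull of $\{\tilde r_j:j\in J_l\}$. Hence $\langle\tilde p_l,\tilde r_j\rangle=\|\tilde p_l\|^2$ for $j\in J_l$, and $\|\tilde p_l\|\le\|\tilde r_l\|=O(E_l)$.

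The mixed remainder $\bar\eta_l=\sum_j\alpha_l^j\eta(w_j)$ is $O(E_l^{3/2})$. Under Assumption 2 this is immediate. For $\lambda>0$, it follows from $\eta(w_j)=O(\|r_j\|^2)$ and $\sqrt\lambda\,|\alpha_l^j|\|r_j\|^{3/2}\le\|\tilde p_l\|$.

Step 3 gives $w_{l+1}-w^*=M(w_{l+1}-p_l-w^*)+\bar\eta_l$, that is,

$$(I-M)(w_{l+1}-w^*)=-Mp_l+\bar\eta_l.$$

Consequently,

$$\|w_{l+1}-w^*\|=O(\|\tilde p_l\|+E_l^{3/2}),\qquad E_{l+1}=O(E_l),\tag{13}$$

and $\tilde r_{l+1}=\tilde M\tilde p_l+O(E_l^{3/2})$.

Fix $\rho_d(M)<\beta<\beta'<1$. Lemma 2 yields

$$\|\tilde p_{l+d+1}\|\le\beta^{d+1}\|\tilde p_l\|+O(E_l^{3/2}).$$

Iterate this inequality from $\tilde p_l,\dots,\tilde p_{l+d}$, which are all $O(E_l)$, and use (13). For each fixed $k>d$ and sufficiently small $E_l$,

$$E_{l+k}\le C_0\beta^kE_l+C_kE_l^{3/2},$$

where $C_0$ does not depend on $k$. Choose $k$ with $2C_0\beta^k\le(\beta')^k$. Then choose $\varepsilon$ so small that the estimate applies and $2C_k\varepsilon^{1/2}\le(\beta')^k$.

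Now $E_l\le\varepsilon$ implies $E_{l+k}\le(\beta')^kE_l$. With (13), this proves convergence with rate at most $\beta'$. Since $E_l\to0$, the same argument eventually applies for every $\beta'\in(\rho_d(M),1)$. ∎

## 4. Contraction Rate of the Inner Iterations

We return to FSLP and the matrix (4). Its singular values decay because the LP responds to a defect in the dynamics mainly by integrating it. Put

$$m=n_x+n_\theta+\#\{\text{scalar controls that are not saturated at }w^*\}.$$

Since $w^*$ is a vertex of its LP, $m$ is at most the number of active constraints other than the shooting constraints and those that saturate a control. Thus $m$ is bounded independently of $N$ for bang-bang steps in which the remaining constraints, including the trust region on the states, are active at boundedly many nodes.

**Assumption 3 (Regular dynamics).** On the trust region, $\|\partial_xf\|\le\kappa_1$, and $\partial_xf$ is Lipschitz continuous with constant $\kappa_2>0$ with respect to the maximum norm of its arguments.

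For a Runge–Kutta discretization of smooth dynamics on a fixed bounded set, these constants can be chosen independently of $N$. Define

$$K=\tfrac32\,n_x\kappa_2(1+\kappa_1\mathrm e^{\kappa_1}).$$

**Lemma 3.** *Under Assumptions 1 and 3, $\sigma_{2m+j}(M)\le K\Delta/j$ for all $j\ge1$.*

*Proof.* Let $Y$ consist of those $\xi\in X$ for which the initial state, the controls and the $\theta$-components of both $\xi$ and $M\xi$ vanish. Its codimension in $X$ is at most $2m$. The Courant–Fischer theorem gives $\sigma_{2m+j}(M)\le\sigma_j(M|_Y)$.

For $\xi\in Y$, let $\xi_k$ and $\xi_k^+$ be the state components of $\xi$ and $M\xi$. Differentiating the shooting constraints of the LP gives

$$y_k:=\frac{\xi_{k+1}^+-\xi_k^+}h=\hat A_k\xi_k^++(A_k^*-\hat A_k)\xi_k,\qquad\xi_0^+=0.$$

Here $\hat A_k$ and $A_k^*$ are the values of $\partial_xf$ at stage $k$ of $\hat w$ and $w^*$. They satisfy $\|\hat A_k\|\le\kappa_1$ and $\|A_k^*-\hat A_k\|\le\kappa_2\Delta$. The discrete Gronwall and Cauchy–Schwarz inequalities give

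$$\|\xi_k^+\|\le\mathrm e^{\kappa_1}\kappa_2\Delta\sqrt h\,\|\xi\|,\qquad\text{hence}\qquad\|y\|\le(1+\kappa_1\mathrm e^{\kappa_1})\kappa_2\Delta\|\xi\|.$$

Finally, $(\xi_1^+,\dots,\xi_N^+)=(h\Sigma\otimes I_{n_x})y$, where $\Sigma$ is the $N\times N$ lower triangular matrix of ones. Its singular values are known explicitly:

$$\sigma_i(h\Sigma)=\frac h{2\sin\frac{(2i-1)\pi}{4N+2}}\le\frac{h(2N+1)}{2(2i-1)}\le\frac3{2i}.$$

Each occurs $n_x$ times in the Kronecker product, whose $j$-th singular value is therefore at most $3n_x/(2j)$. Multiplying by the norm of $\xi\mapsto y$ proves the claim. ∎

**Theorem 4 (Local rate proportional to $\Delta/(d+1)$).** *Let Assumptions 1 and 3 hold, let $\|M\|\le L\Delta$, and put $\Lambda=\max\{1,2mL/K\}$. Suppose that one of the following holds:*

1. *$L\Delta<1$. In this case put $\chi=1/(1-L\Delta)$.*
2. *$M$ satisfies the hypothesis of Definition 1(c). In this case put $\chi=(1+L\Delta)/\mu$.*

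*Then*

$$\rho_d(M)\le2\mathrm e\,\chi K\,\Lambda^{\min\{1,\,4m/(d+1)\}}\,\frac\Delta{d+1}.\tag{14}$$

*Suppose further that $\rho_d(M)<1$, which is automatic in case 1, and that $\lambda>0$ or Assumption 2 holds. Then the accelerated inner iterations converge to $w^*$ once a window lies in a sufficiently small neighborhood of $w^*$ in $w^*+X$. Every run that converges to $w^*$ has a rate bounded by (14).*

*Proof.* For $j>4m$, Lemma 3 gives $\sigma_j\le2K\Delta/j$. For $j\le4m$, we have $\sigma_j\le L\Delta\le2\Lambda K\Delta/j$. With $n=d+1$,

$$\sigma_1\cdots\sigma_n\le\Lambda^{\min\{n,4m\}}\frac{(2K\Delta)^n}{n!}.$$

Since $n!\ge(n/\mathrm e)^n$, bound (a) or (c) gives (14).

If a window is close to $w^*$, its images under $\Phi$ lie in $w^*+X$, and so do their affine combinations. Clipping preserves this space. A convergent run therefore eventually stays in it.

In the coordinates that vary within $X$, the point $w^*$ is interior to the trust region. By (13), clipping is inactive for windows in $w^*+X$ that are sufficiently close to $w^*$. Theorem 3, applied to the restriction of $\Phi$ to $w^*+X$, proves the remaining claims. ∎

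**Remark 2.** If $L\Delta\le1/2$ and $d+1\ge4m\log\Lambda$, then (14) gives

$$\rho_d(M)\le\frac{4\mathrm e^2K\Delta}{d+1}.$$

This rate depends neither on $N$ nor on the conditioning of the LP. The constant $L$, which may grow with $N$, still restricts $\Delta$, but it enters the required depth only logarithmically.

**Remark 3.** FSLP shrinks the trust region when its inner iterations contract too slowly. By (14), a prescribed local rate can instead be met by increasing $d$. In case 2, this is possible even at radii where the plain iteration diverges. This agrees with the longer steps reported by Kiessling et al. (2022b).

## 5. Examples

The first example shows that the plain iteration has no hidden gain comparable to (14). The other two show what limits the benefit of memory.

### 5.1 A Time-Optimal Point-to-Point Problem

Minimize $T$ subject to $x_{k+1}=x_k+hTu_k$, $x_0=0$, $x_N=1$ and $0\le u_k\le u_{\max}$. Take $\hat T=\hat u_k=1$ and $\Delta<u_{\max}-1$.

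Near the fixed point, the LP selects $u_k=1+\Delta$. On $w^*+X$, it returns $x_k=kh$ and $T_{l+1}=1-\Delta T_l$. On every mesh, the plain iteration thus has rate exactly $\Delta$ for $\Delta<1$, and its fixed point is repelling for $\Delta>1$. Theorem 4 applies at all these radii with $m=2$, $L=1$ and $\mu=1$.

### 5.2 Saturated Controls and Active Path Constraints

Consider any method that starts at $\hat w$ and picks $w_{l+1}$ in the trust region and in the affine hull of $\Phi(w_0),\dots,\Phi(w_l)$. This includes Anderson Acceleration of any depth while clipping is inactive. Let $\Delta\le1/4$ and $N\ge l+2$.

In both problems below, one component of $w_l$ is a polynomial of degree at most $l$ in the stage index. An $(l+1)$-st finite difference annihilates it. Hence $\|w_l-w^*\|_\infty$ is at least $2^{-(l+1)}$ times the modulus of the corresponding difference of $w^*$. We use the stride $\lfloor(N-1)/(l+1)\rfloor$, whose length in time is at least $1/(2(l+1))$.

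*Saturated controls.* Maximize $h\sum_ku_k$ subject to $x_{k+1}=x_k+hu_kx_k$ and $x_0=1/2$, starting from $\hat u=0$. Every LP selects $u_k=\Delta$, so $m=1$. Its states satisfy $x_{k+1}^+=x_k^++h\Delta x_k$, which raises the degree by at most one. Since $x_k^*=\frac12(1+h\Delta)^k$, Bernoulli's inequality gives

$$\|w_l-w^*\|_\infty\ge\frac12\Big(\frac\Delta{4(l+1)}\Big)^{l+1}.$$

The reduction by $(C\Delta/(d+1))^{d+1}$ over $d+1$ steps, supplied by (12) and (14), is therefore optimal up to the constant $C$.

*Active path constraints.* Maximize $h\sum_k(u_k+v_k)$ over two controls, subject to

$$x_{k+1}=x_k+\tfrac h2u_k,\qquad x_0=0,\qquad(1+x_k)v_k\le\tfrac14,$$

starting from $\hat u=0$ and $\hat v=1/4$. The path constraint of the LP reads

$$v_k^+\le\tfrac14-\tfrac14x_k^+-x_k(v_k-\tfrac14).$$

Its right-hand side lies strictly inside the trust region, so it is active at every node and $m=N+1$. After eliminating $v^+$, the objective is strictly increasing in each $u_k^+$. Hence $u_k^+=\Delta$ and $x_k^+=\Delta kh/2$, and each step raises the degree of $v$ by at most one.

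The fixed point samples $v^*(t)=1/(4+2\Delta t)$. On $[0,1]$, its derivative of order $l+1$ has modulus at least $\frac29(l+1)!\,(4\Delta/9)^{l+1}$. The mean value theorem for differences gives

$$\|w_l-w^*\|_\infty\ge\frac29\Big(\frac\Delta{9\mathrm e}\Big)^{l+1}.$$

During the first $N-2$ steps, no amount of memory improves the average contraction beyond a constant multiple of $\Delta$. A restriction on the unsaturated controls is therefore necessary for a mesh-independent gain over $d+1$ steps.

## 6. Conclusion

The rate of Anderson Acceleration with a sliding window was bounded a priori by the singular values of the Jacobian. For affine maps with a small contraction constant, the worst-case rate is, to leading order, the geometric mean of the $d+1$ largest singular values. With bounded or regularized coefficients, the bounds hold locally for smooth maps. They give a rate of order $\Delta/d$ for nondegenerate bang-bang steps of FSLP.

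The analysis does not cover fixed points at which the LP solution map has a kink. For optimal control problems, the order $\Delta/d$ was shown to be optimal over $d+1$ steps. Whether it is also the exact asymptotic order within that class remains open.
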